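# The Bias of the Proximal Stochastic Gradient Langevin Algorithm Is Set by the Regularity of the Square Root of the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Proximal Stochastic Gradient Langevin Algorithm (PSGLA) for a target $\mu^\star\propto\exp(-F-G)$, where $F$ is smooth and convex and $G$ is convex, nonsmooth and possibly infinite. Salim and Richtárik bounded its duality gap by a multiple of the step size $\gamma$, under assumptions that amount to $\sqrt{\mu^\star}\in H^1$. We ask whether this regularity is a device of their proof or the actual cause of the bias, and we show that it is the cause. Let $\omega(\gamma)$ be the $L^2$ distance between $\sqrt{\mu^\star}$ and its convolution with the noise of one iteration. If $F\equiv0$, the stationary Hellinger bias lies between $c\,\omega(\gamma)/d$ and $C\,\omega(\gamma)$, for every $G$ and every $\gamma$, with universal constants. For general $F$ and exact gradients, the same holds up to $\mathcal O(\gamma)$. In particular, if $G$ is Lipschitz, the Kullback-Leibler bias has the sharp order $\gamma^{3/2}$, which lowers the complexity from $\mathcal O(1/\varepsilon^2)$ to $\mathcal O(1/\varepsilon^{5/3})$. The duality gap improves likewise, and the dual iterates converge although $G$ is not smooth.

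## 1 Introduction

Consider the probability density $\mu^\star=\exp(-V)$ on $\mathbb R^d$, where $V=F+G$, the function $F=\mathbb E_\xi f(\cdot,\xi)$ is smooth and convex, and $G$ is convex with values in $(-\infty,+\infty]$. To sample from $\mu^\star$, PSGLA [6, 18] iterates
$$z^k=x^k-\gamma\nabla f(x^k,\xi^{k+1})+\sqrt{2\gamma}\,Z^{k+1},\qquad x^{k+1}=\operatorname{prox}_{\gamma G}(z^k),\tag{1}$$
where the $Z^k$ are standard Gaussian vectors and the $\xi^k$ are copies of $\xi$, all independent. The dual iterate is $y^{k+1}=(z^k-x^{k+1})/\gamma$. The law of $x^k$ can be singular. As in [6, 18], entropic errors are therefore measured on the law $\rho^k$ of $z^k$.

Salim and Richtárik [18] analyzed (1) through a duality gap. They assumed that $\exp(-V)$ is a Sobolev function and that $\int|\nabla G|^2d\mu^\star$ is finite, and their error term contains $\gamma$ times this integral. Together, the two assumptions say that $\sqrt{\mu^\star}$ has one derivative in $L^2$. This suggests a question.

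*Is the bias of PSGLA determined by the number of derivatives of $\sqrt{\mu^\star}$?*

We answer it positively, in both directions, using the modulus of smoothness
$$\omega(\gamma):=\big\|\sqrt{\mu^\star}-e^{\gamma\Delta}\sqrt{\mu^\star}\big\|_{L^2(\mathbb R^d)}.\tag{2}$$

### 1.1 Related works

**First, PSGLA has been studied as an optimization method over measures.** This viewpoint comes from [4, 6, 21]. For Lipschitz $G$, Durmus et al. [6] bound the Kullback-Leibler (KL) bias by $\mathcal O(\gamma)$. The resulting complexity is $\mathcal O(1/\varepsilon^2)$, or $\mathcal O(1/\varepsilon)$ up to a logarithm if $F$ is strongly convex. To our knowledge, these are the best KL rates available for (1) with nonsmooth $G$. The paper [18] allows infinite values and obtains $\mathcal O(1/\varepsilon^2)$ for the duality gap. Its bound on the dual iterates vanishes with $\gamma$ only when $G$ is smooth. The method was extended to inexact proximity operators in [7].

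**Second, higher orders are known under smoothness or in weaker metrics.** KL errors of order $\gamma^2$ were proved under third order smoothness in [14, 22]. In Wasserstein distance, first order bias was obtained by Pedrotti and Whalley [16] for smooth strongly convex potentials. Xin and Zhang [23] obtained it, up to logarithms, for the Moreau-Yosida algorithm with strongly convex $F$ and Lipschitz $G$. Bencheikh and Jourdain [3] obtain nearly first order in total variation, over a finite horizon, for certain bounded irregular drifts. We show that first order fails in Hellinger distance: already for $G(x)=|x|$ the exact order is $\gamma^{3/4}$.

**Finally, constraints and other samplers have been considered.** Projected Langevin algorithms are analyzed in [5, 10]. High accuracy composite samplers such as [12] use different transitions and oracles, and we do not compete with them. All these works give sufficient conditions for a rate. We know of no earlier characterization of the targets on which a Langevin discretization attains a given order.

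### 1.2 Contributions

*Our main result is a two-sided estimate of the Hellinger bias of (1) by $\omega(\gamma)$, valid for each target and each step size. It requires no strong convexity, no functional inequality and no regularity of $G$.*

- We prove a dimension free stability estimate for the Fisher information near a log concave density.
- We show that PSGLA is driven by a modified free energy, in which the error term of [18] cancels against the Fisher information of the iterate.
- We deduce nonasymptotic upper bounds, which improve the rates of [6, 18] for exact gradients and give convergence of the dual iterates for nonsmooth $G$.
- We prove the converse bound. Hence the bias is $\mathcal O(\gamma^{s/2})$ exactly when $\sqrt{\mu^\star}$ has $s$ derivatives in the Besov sense.

Section 2 collects background. Section 3 deals with log concave densities, and Section 4 with the modified free energy. Section 5 states the main results. All proofs are in the appendix.

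## 2 Background

We write $|\cdot|$ for the Euclidean or Hilbert-Schmidt norm, $\|\cdot\|$ for the norm of $L^2(\mathrm{Leb})$ and $\|\cdot\|_\mu$ for that of $L^2(\mu)$. Measures are identified with their densities. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

### 2.1 Convex analysis

We refer to [2]. The Moreau envelope of $G$ is $G^\gamma(z)=G(x)+\frac\gamma2|y|^2$, where $x=\operatorname{prox}_{\gamma G}(z)$ and $y=(z-x)/\gamma$. One has $y=\nabla G^\gamma(z)\in\partial G(x)$.

The Lipschitz envelope of a proper, convex, lower semicontinuous function $\Phi$ is
$$\Phi_R(x)=\inf_w\{\Phi(x+w)+R|w|\}.$$
Unless it is identically $-\infty$, it is a convex $R$-Lipschitz minorant of $\Phi$, with conjugate $\Phi^*+\iota_{\{|y|\le R\}}$. This has three consequences.

- **(E1)** If $y\in\partial\Phi(x)$ and $|y|\le R$, then $\Phi_R(x)=\Phi(x)$ and $y\in\partial\Phi_R(x)$.
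- **(E2)** If $y\in\partial\Phi_R(x)$ and $|y|<R$, then $y\in\partial\Phi(x)$.
- **(E3)** If $\Phi$ is $L$-smooth, so is $\Phi_R$.

### 2.2 Optimal transport and heat flow

Let $\mathcal P_2$ be the set of laws with finite second moment and $W$ the 2-Wasserstein distance. The entropy, the Fisher information and the Hellinger distance are
$$\mathcal H(\rho)=\int\rho\log\rho,\qquad \mathcal I(\rho)=4\|\nabla\sqrt\rho\|^2,\qquad \mathrm{He}(\rho,\pi)=\|\sqrt\rho-\sqrt\pi\|.$$
Recall that $\mathrm{TV}^2\le\mathrm{He}^2\le\mathrm{KL}$. For a bounded function $e\ge0$,
$$\|e\|_\rho\le\|e\|_\pi+\mathrm{He}(\rho,\pi)\sup e,\qquad \int e\,|\rho-\pi|\le\mathrm{He}(\rho,\pi)\big(\|e\|_\rho+\|e\|_\pi\big).\tag{3}$$

Let $P_t=e^{t\Delta}$ and $\omega_\mu(t)=\|\sqrt\mu-P_t\sqrt\mu\|$, so that $\omega=\omega_{\mu^\star}$. Plancherel's identity and $se^{-s}\le1-e^{-s}\le\min(1,s)$ give
$$\omega_\mu\le1,\qquad|\omega_\mu-\omega_{\mu'}|\le\mathrm{He}(\mu,\mu'),\qquad t\|\Delta P_t\sqrt\mu\|\le\omega_\mu(t)\le t\|\Delta\sqrt\mu\|.\tag{4}$$

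The next inequalities go back to Lions and Villani [11] and to [8, 9].

**Lemma 1.** If $\phi\in H^2(\mathbb R^d)$ is positive, smooth and Lipschitz, then
$$\big\||\nabla\phi|^2/\phi\big\|\le3\|\Delta\phi\|,\qquad\|\Delta\phi\|\le\tfrac52\sqrt d\,\|\phi\nabla^2\log\phi\|.$$

We also need the evolution variational inequality of the heat flow [1] with two additional terms. The Fisher term is a classical regularization estimate, see [15].

**Lemma 2.** Let $m,\bar\mu\in\mathcal P_2$ with $\mathcal H(\bar\mu)<\infty$, and let $\rho=P_\gamma m$. Then $\gamma\|\Delta\sqrt\rho\|\lesssim d$ and
$$W^2(\rho,\bar\mu)\le W^2(m,\bar\mu)-2\gamma\big(\mathcal H(\rho)-\mathcal H(\bar\mu)\big)-\gamma^2\mathcal I(\rho)-\frac{c\gamma^3}{d}\|\Delta\sqrt\rho\|^2.$$

### 2.3 Assumptions on $F$ and $G$

The first two assumptions hold throughout.

**Assumption 1.** The function $F$ is $L$-smooth and $\lambda_F$-strongly convex, with $L\ge\lambda_F\ge0$. The function $G$ is proper, convex and lower semicontinuous, and $\int e^{-V}=1$.

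**Assumption 2.** The stochastic gradients are unbiased and $\mathbb E|\nabla f(x,\xi)-\nabla F(x)|^2\le\sigma_F^2$ for all $x$. The law of $x^0$ is in $\mathcal P_2$.

We set
$$C_F=Ld+\big\||\nabla F|^2\big\|_{\mu^\star},\qquad\eta=\omega(\gamma)+\gamma C_F,\qquad\alpha=\tfrac1{20},\qquad R=\frac{\alpha}{\sqrt\gamma}.$$
The constant $C_F$ is finite because $\mu^\star$ has exponential tails. If $F\equiv0$, we take $L=0$, so that $C_F=0$ and $1/L=+\infty$.

Let $x^\star\sim\mu^\star$. The Lagrangian of [18] is
$$\mathscr L(\mu,y)=\mathcal H(\mu)+\mathbb E\big[F(x)+\langle x,y\rangle-G^*(y)\big],$$
where $x\sim\mu$ is the image of $x^\star$ by the optimal transport map. Let $y_\star^{k+1}=\nabla G^\gamma(z)$, where $z\sim\rho^k$ is obtained from $x^\star$ in the same way. Its law $\nu^{k+1}$ is that of $y^{k+1}$. The next assumption, which is that of [18], is needed only for the dual statements.

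**Assumption 3.** $e^{-V}\in W^{1,1}_{\rm loc}(\mathbb R^d)$ and $\int|\nabla G|^2d\mu^\star<\infty$.

Under Assumption 3, let $y^\star=\nabla G(x^\star)$ and let $\nu^\star$ be its law. The duality gap and a tail term are
$$\mathscr D_k=\mathscr L(\rho^k,y^\star)-\mathscr L(\mu^\star,y^{k+1}_\star),\qquad\Lambda=\mathbb E\big[|y^\star|^2\mathbf 1_{|y^\star|>R}\big].$$
The gap is nonnegative [18], and $\Lambda\to0$ as $\gamma\to0$.

## 3 Regularity of log concave densities

### 3.1 Size of the modulus

Convexity converts integrability of $\nabla V$ into extra smoothness of $\sqrt{\mu^\star}$, up to $3/2$ derivatives.

**Lemma 3.** We always have $\omega(\gamma)^2\lesssim\sqrt\gamma\,|D\mu^\star|(\mathbb R^d)<\infty$, where $D\mu^\star$ is the distributional gradient. If $e^{-V}\in W^{1,1}_{\rm loc}$, then
$$\omega(\gamma)^2\lesssim\gamma^{p/2}\int|\nabla V|^pd\mu^\star\qquad\text{for every }p\in[1,3].$$
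Assumption 3 is equivalent to $\sqrt{\mu^\star}\in H^1$, and it implies $\omega(\gamma)^2=o(\gamma)$.

### 3.2 Lipschitz envelopes and Fisher information

Removing the slopes larger than $R$ from $F$ and $G$ adds very little mass, even when $G$ is infinite somewhere.

**Lemma 4.** There is a universal $c_0\in(0,\alpha/4]$ such that, if $\eta\le c_0$, then $U=F_R+G_R$ is finite and $0\le\log\int e^{-U}\lesssim\eta^2$. In particular, $\pi\propto e^{-U}$ satisfies $\mathrm{He}(\pi,\mu^\star)\lesssim\eta$.

For such potentials, the lower semicontinuity of the Fisher information becomes quantitative.

**Theorem 5 (Stability of the Fisher information).** Let $\pi\propto e^{-U}$ be a probability density, with $U$ convex and $2R$-Lipschitz, and let $w=\omega_\pi(\gamma)$. Then $\gamma\||\nabla U|^2\|_\pi\lesssim w$. Moreover, for every density $\rho$ with $\mathcal I(\rho)<\infty$,
$$\gamma\big(\mathcal I(\pi)-\mathcal I(\rho)\big)+2\gamma\|\nabla\sqrt\rho-\nabla\sqrt\pi\|^2\lesssim w^2+w\,\mathrm{He}(\rho,\pi).$$

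## 4 Modified free energy of PSGLA

Given $z\in\mathbb R^d$, we always write
$$x=\operatorname{prox}_{\gamma G}(z),\qquad y=(z-x)/\gamma,\qquad v=y+\nabla F(x)\in\partial V(x).$$
Define
$$V_\gamma(z)=V(x)+\tfrac\gamma2|y|^2-\tfrac\gamma2|\nabla F(x)|^2,\qquad\mathcal F_\gamma(\rho)=\mathcal H(\rho)+\int V_\gamma\,d\rho+\tfrac\gamma2\mathcal I(\rho).$$
The function $V_\gamma$ is a variant of the forward-backward envelope [19].

**Intuition.** For smooth potentials, $V_\gamma\approx V-\frac\gamma2|\nabla V|^2$, so that
$$\mathcal F_\gamma(\rho)\approx\mathrm{KL}(\rho|\mu^\star)+\tfrac\gamma2\Big(\mathcal I(\rho)-\int|\nabla V|^2d\rho\Big).$$
Dropping $\mathcal I(\rho)$ leaves an error of order $\gamma$, as in [6, 18]. If it is kept, the bracket vanishes at $\rho=\mu^\star$.

**Rigorous statements.** Let $m^k$ be the law of $x^k-\gamma\nabla f(x^k,\xi^{k+1})$, and let $\mathsf W_k=W^2(m^k,\mu^\star)$.

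**Lemma 6.** If $\gamma\le1/L$, then $\mathscr L(\mu^\star,y_\star^{k+1})\le0$ and
$$\big(1+\tfrac{\gamma\lambda_F}2\big)\mathsf W_{k+1}\le\mathsf W_k-2\gamma\big(\mathcal F_\gamma(\rho^k)-\mathscr L(\mu^\star,y_\star^{k+1})\big)+\gamma^3C_F^2+2\gamma^2\sigma_F^2.$$

**Theorem 7 (Coercivity).** There is a universal $C_1$ with the following property. Let $\eta\le c_0$, let $\rho\in\mathcal P_2$ satisfy $\mathcal I(\rho)<\infty$, and set $\mathcal M=\mathcal F_\gamma(\rho)+C_1\eta^2$. Then:

- (a) $\mathrm{He}^2(\rho,\mu^\star)\lesssim\mathcal M$;
- (b) if $G$ is $R$-Lipschitz, $\mathrm{KL}(\rho|\mu^\star)\lesssim\mathcal M$;
- (c) under Assumption 3, $\mathscr L(\rho,y^\star)+\gamma W^2(\nabla G^\gamma\#\rho,\nu^\star)\lesssim\mathcal M+\gamma\Lambda$.

## 5 Main results

We begin with the nonasymptotic upper bound.

**Theorem 8.** Let $\eta\le c_0$, $\theta=1+\gamma\lambda_F/2$ and
$$B=\omega(\gamma)^2+\gamma^2C_F^2+\gamma\sigma_F^2.$$
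Then $E_k=\mathrm{He}^2(\rho^k,\mu^\star)$ satisfies
$$\theta\,\mathsf W_{k+1}\le\mathsf W_k-c\gamma E_k+C\gamma B,\tag{5}$$
and therefore
$$\min_{j<k}E_j\le\frac{\sum_{j<k}\theta^jE_j}{\sum_{j<k}\theta^j}\lesssim\frac{\mathsf W_0}{\gamma\sum_{j<k}\theta^j}+B.\tag{6}$$
If $G$ is $R$-Lipschitz, the same holds for $E_k=\mathrm{KL}(\rho^k|\mu^\star)$. Under Assumption 3, it holds for $E_k=\mathscr D_k+\gamma W^2(\nu^{k+1},\nu^\star)$, with $B+\gamma\Lambda$ in place of $B$.

The term $\omega(\gamma)$ is necessary, target by target.

**Theorem 9.** Let $\sigma_F=0$ and $\gamma\le1/L$. The chain $(z^k)$ has a unique invariant law $\rho_\gamma$, and
$$\frac cd\,\omega(\gamma)-C\,d\,\gamma C_F\ \le\ \mathrm{He}(\rho_\gamma,\mu^\star)\ \le\ C\big(\omega(\gamma)+\gamma C_F\big).\tag{7}$$
In particular, if $F\equiv0$, then $c\,\omega(\gamma)/d\le\mathrm{He}(\rho_\gamma,\mu^\star)\le C\,\omega(\gamma)$ for all $\gamma>0$.

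For $0<s<2$, the condition $\omega(\gamma)=\mathcal O(\gamma^{s/2})$ is the heat semigroup definition of the Besov space $B^s_{2,\infty}$. By monotone convergence, $\omega(\gamma)/\gamma\to\|\Delta\sqrt{\mu^\star}\|\in(0,+\infty]$ as $\gamma\to0$. Hence (7) answers our question.

**Corollary 10.** Let $\sigma_F=0$ and $0<s<2$. As $\gamma\to0$,
$$\mathrm{He}(\rho_\gamma,\mu^\star)=\mathcal O(\gamma^{s/2})\iff\sqrt{\mu^\star}\in B^s_{2,\infty},\qquad\mathrm{He}(\rho_\gamma,\mu^\star)=\mathcal O(\gamma)\iff\sqrt{\mu^\star}\in H^2.$$

Exact orders can now be read from a Fourier transform. The table gives examples with $d=1$ and $F\equiv0$. The Gamma laws are the one dimensional Wishart laws used in the experiments of [18]. They satisfy Assumption 3 exactly when $a>1$.

| Target | Squared modulus of the transform of $\sqrt{\mu^\star}$, up to a constant | Exact order of $\mathrm{He}^2(\rho_\gamma,\mu^\star)$ |
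|---|---|---|
| $e^{-\lvert x\rvert}$ | $(1/4+t^2)^{-2}$ | $\gamma^{3/2}$ |
| $x^ae^{-x}\mathbf 1_{x>0}$, $0\le a<3$ | $(1/4+t^2)^{-1-a/2}$ | $\gamma^{(a+1)/2}$ |
| same, $a=3$ | same | $\gamma^2\log(1/\gamma)$ |
| same, $a>3$ | same | $\gamma^2$ |

We turn to complexity.

**Corollary 11.** Let $G$ be $M$-Lipschitz, $C_M=M^2+Ld$ and $\gamma C_M\le c$. Then (6) holds for $\mathrm{KL}(\rho^k|\mu^\star)$ and for $\mathscr D_k$, with $B=(\gamma C_M)^{3/2}+\gamma\sigma_F^2$.

Thus the error $\gamma C_M$ of [6, 18] is raised to the power $3/2$. By the first row of the table, this exponent is optimal for KL.

Suppose now that the gradients are exact, and let $\varepsilon\le1$. Choosing $\gamma=c\varepsilon^{2/3}/C_M$ gives $\min_{j<k}\mathrm{KL}(\rho^j|\mu^\star)\le\varepsilon$ as soon as
$$k\ge C\,\frac{C_M\mathsf W_0}{\varepsilon^{5/3}},\qquad\text{or, if }\lambda_F>0,\qquad k\ge C\,\frac{C_M}{\lambda_F\,\varepsilon^{2/3}}\log\Big(2+\frac{\lambda_F\mathsf W_0}{\varepsilon}\Big).$$
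By convexity, the same holds for an iterate drawn at random with weights $\theta^j$.

Infinite values of $G$ are covered too. Suppose that Assumption 3 holds and $\mathbb E|y^\star|^p<\infty$ for some $p\in[2,3]$. Then $B+\gamma\Lambda=\mathcal O(\gamma^{p/2})$ by Lemma 3, so the complexity in duality gap is $\mathcal O(1/\varepsilon^{1+2/p})$. Under Assumption 3 alone,
$$\min_{1\le j\le k}W^2(\nu^j,\nu^\star)\lesssim\frac{\mathsf W_0}{\gamma^2k}+\frac{\omega(\gamma)^2}\gamma+\gamma C_F^2+\Lambda.$$
The last three terms vanish with $\gamma$. The dual iterates therefore sample from $\nu^\star$ to any accuracy, without smoothness of $G$.

## 6 Conclusion

The Sobolev assumption of [18] is one point on a scale of regularity that describes the Hellinger bias of PSGLA exactly.

Three limitations remain. The two sides of (7) differ by a factor $d$. For the standard Gaussian target, $F\equiv0$ and small $\gamma$, the bias has order $\gamma\sqrt d$ and $\omega(\gamma)$ has order $\gamma d$, so the best factor lies between $\sqrt d$ and $d$. Next, we do not improve the term $\gamma\sigma_F^2$, so the faster rates need exact or sufficiently accurate gradients. Finally, we do not claim that our rates are sharp for the duality gap or in Wasserstein distance.

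# Appendix

## A Postponed proofs

Throughout, $\psi=\sqrt{\mu^\star}$ and $u\sim\mathcal N(0,2\gamma I)$, so that $P_\gamma\phi=\mathbb E\,\phi(\cdot+u)$. We write $S=I-\gamma\nabla F$. This map is nonexpansive for $\gamma\le1/L$, and $S(x)=z-\gamma v$.

### A.1 Proof of Lemma 1

For $\delta>0$, the field $|\nabla\phi|^2\nabla\phi/(\phi+\delta)$ and its divergence are integrable. Hence
$$\int\frac{|\nabla\phi|^4}{(\phi+\delta)^2}=\int\frac{|\nabla\phi|^2\Delta\phi+2\langle\nabla^2\phi\,\nabla\phi,\nabla\phi\rangle}{\phi+\delta}.$$
Use Cauchy-Schwarz and $\|\nabla^2\phi\|=\|\Delta\phi\|$, and let $\delta\to0$. This gives the first inequality, and then the identity for $\delta=0$.

Let $Q=|\nabla\phi|^2/\phi$ and $A=\phi\nabla^2\log\phi$, so that $\nabla^2\phi=A+\nabla\phi\otimes\nabla\phi/\phi$. Substituting in the identity yields $2\|Q\|\le\|\operatorname{tr}A\|+2\|A\|\le3\sqrt d\|A\|$. We conclude using $\Delta\phi=\operatorname{tr}A+Q$. ∎

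### A.2 Proof of Lemma 2

For a positive smooth density $n$,
$$\Delta\sqrt n=\frac{\Delta n}{2\sqrt n}-\frac{|\nabla n|^2}{4n^{3/2}}.$$
If Lemma 1 applies to $\sqrt n$, the two terms have norms at most $4\|\Delta\sqrt n\|$ and $3\|\Delta\sqrt n\|$. Their squared norms are convex, translation invariant functionals of $n$. Hence every mixture $n'$ of translates of $n$ satisfies $\|\Delta\sqrt{n'}\|\le7\|\Delta\sqrt n\|$.

Let $m_t=P_tm$. Taking $n$ Gaussian shows that $t\|\Delta\sqrt{m_t}\|\lesssim d$. Moreover, $\sqrt{m_t}$ is Lipschitz by Jensen's inequality. Taking $n=m_t$ and using Lemma 1 again, we get for $0<t\le\gamma$
$$\|\Delta\sqrt\rho\|^2\lesssim d\,J_t,\qquad J_t:=\int|\nabla^2\log m_t|^2dm_t.$$

We now use three classical relations [1, Chapter 11], [20]:
$$\tfrac{d}{dt}W^2(m_t,\bar\mu)\le2\big(\mathcal H(\bar\mu)-\mathcal H(m_t)\big),\qquad\tfrac d{dt}\mathcal H(m_t)=-\mathcal I(m_t),\qquad\tfrac d{dt}\mathcal I(m_t)=-2J_t.$$
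The last two give
$$2\int_0^\gamma\big(\mathcal H(m_t)-\mathcal H(\rho)\big)dt=2\int_0^\gamma t\,\mathcal I(m_t)\,dt=\gamma^2\mathcal I(\rho)+2\int_0^\gamma t^2J_t\,dt.$$
Integrating the first over $(0,\gamma)$ concludes the proof. ∎

### A.3 Proof of Lemma 3

Fix $u$, and let the subscripts $\pm$ denote translation by $\pm u$. Set $\Sigma=\psi+\psi_+$ and $t=(\psi-\psi_+)/\Sigma\in[-1,1]$, with $0/0=0$. Then
$$\psi_++\psi_--2\psi=-2\psi(t-t_-)+t^2\Sigma+t_-^2\Sigma_-.$$
Where $\psi>0$, log concavity gives $t\ge t_-$, hence $(t-t_-)^2\le2(t|t|-t_-|t_-|)$. By translation invariance,
$$\int\psi^2(t-t_-)^2\le2\int(\psi^2-\psi_+^2)\,t|t|=2\int\Sigma^2|t|^3.$$
For $p\in[1,3]$ we have $|\psi^{2/p}-\psi_+^{2/p}|\ge\frac23\max(\psi,\psi_+)^{2/p}|t|$. Since $P_\gamma\psi-\psi=\frac12\mathbb E(\psi_++\psi_--2\psi)$, it follows that
$$\omega(\gamma)^2\lesssim\mathbb E\int\Sigma^2|t|^3\lesssim\mathbb E\int\big|e^{-V(x+u)/p}-e^{-V(x)/p}\big|^pdx.$$
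Log concave densities have bounded variation, so $p=1$ gives the first claim.

If $e^{-V}\in W^{1,1}_{\rm loc}$, then $e^{-V}$ is continuous on almost every line parallel to $u$. On these lines, the log concave function $e^{-V/p}$ is absolutely continuous. The last integral is therefore at most $\int|\langle u,\nabla V\rangle|^pd\mu^\star$, which gives the second claim.

The same observation with $p=2$ shows that Assumption 3 implies $\psi\in H^1$. The converse is the product rule. Finally, if $\psi\in H^1$, dominated convergence in Fourier variables gives $\omega(\gamma)^2/\gamma\to0$. ∎

### A.4 Proof of Lemma 4

We compare an erosion and a dilation of $e^{-V}$, as one does for the inner and outer parallel sets of a convex body [17]. For $\Phi\in\{F,G\}$ and integers $j\ge1$, let
$$\Phi^+(x)=\sup_{|w|\le\sqrt\gamma}\big\{\Phi(x+w)-\tfrac R2|w|\big\},\qquad\Phi_j^-(x)=\inf_{|w|\le j\sqrt\gamma}\big\{\Phi(x+w)+\tfrac R2|w|\big\}.$$
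Set $V^+=F^++G^+\ge V$, $V_j^-=F_j^-+G_j^-\le V$ and $\delta=\mu^\star(V^+>V)$.

**Part I: $\delta\lesssim\eta^2$.** By Markov's inequality, $\mu^\star(|\nabla F|>R/4)\lesssim\gamma^2C_F^2$.

Consider $x$ with $V^+(x)>V(x)$ and $|\nabla F(x)|\le R/4$. Since $\gamma L\le\alpha/4$, the function $F$ is $R/2$-Lipschitz on the ball of radius $\sqrt\gamma$ around $x$. Thus $F^+(x)=F(x)$ and $G^+(x)>G(x)$. By convexity of $F$, some $|w|\le\sqrt\gamma$ satisfies $V(x+w)>V(x)+R|w|/4$.

Choose an affine function $\ell\le V$ with $\ell(x+w)>V(x)+R|w|/4$. Then $|\nabla\ell|>R/4$. With probability at least $c$, we have $\langle u,\nabla\ell\rangle\ge2\sqrt\gamma|\nabla\ell|$, and on this event $V(x+u)\ge V(x)+\alpha/4$. Therefore
$$\mathbb E\Big(\sqrt{\psi(x+u)}-\sqrt{\psi(x)}\Big)^4\ge c\,\mu^\star(x).$$

Now let $\phi=P_\gamma\psi$. Using $|\sqrt\psi-\sqrt\phi|^4\le|\psi-\phi|^2$, Lemma 1 and (4),
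$$\mathbb E\int\Big(\sqrt{\psi(x+u)}-\sqrt{\psi(x)}\Big)^4dx\lesssim\|\psi-\phi\|^2+\mathbb E\int\langle u,\nabla\sqrt\phi\rangle^4\lesssim\omega(\gamma)^2.$$
The last two displays prove Part I.

**Part II.** For $a,b\in\mathbb R^d$ and $|w|\le j\sqrt\gamma$, write $ja+b=j(a-w/j)+(b+w)$. Apply convexity and minimize over $w$, separately for $F$ and for $G$. This gives
$$V\Big(\frac{ja+b}{j+1}\Big)\le\frac j{j+1}V^+(a)+\frac1{j+1}V^-_j(b).$$
The Prékopa-Leindler inequality then yields
$$\int e^{-V_j^-}\le\Big(\int e^{-V^+}\Big)^{-j}\le(1-\delta)^{-j}.$$

**Part III.** Given $w_1,w_2$, let $j\ge1$ be the least integer with $\max_i|w_i|\le j\sqrt\gamma$. Then
$$F(x+w_1)+G(x+w_2)+R(|w_1|+|w_2|)\ge V_j^-(x)+\alpha(j-1)/2.$$
Consequently,
$$e^{-V}\le e^{-U}\le e^{-V}+\sum_{j\ge1}e^{-\alpha(j-1)/2}\big(e^{-V_j^-}-e^{-V}\big).$$
If $c_0$ is small, Parts I and II give $1\le\int e^{-U}\le1+C\delta$. In particular, $U$ is finite. Finally, $\mathrm{He}^2(\pi,\mu^\star)\le\mathrm{KL}(\mu^\star|\pi)\le\log\int e^{-U}$. ∎

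### A.5 Proof of Theorem 5

Let $\chi=\sqrt\pi$, $\phi=P_\gamma\chi$ and $p=\nabla U$. We first bound the finite quantities
$$X=\sqrt\gamma\,\|\nabla\phi-\nabla\chi\|,\qquad Y=\gamma\big\||p|^2\chi\big\|.$$

Let $\tau=-\frac12\langle u,p(x)\rangle$. Then $\langle u,\nabla\chi\rangle=\chi\tau$, and convexity gives $\chi(x+u)\le\chi(x)e^\tau$. Hence
$$\langle u,\nabla\phi-\nabla\chi\rangle\le\big[\phi+\langle u,\nabla\phi\rangle-\phi(\cdot+u)\big]+(\phi-\chi)(\cdot+u)-(\phi-\chi)+\chi(e^\tau-1-\tau).$$
Take norms in $L^2(\mathrm{Leb}\otimes\mathbb P)$.

- The positive part of the left side has norm $X$.
- By Plancherel's identity and (4), the bracket has norm at most $\sqrt3\gamma\|\Delta\phi\|\le2w$.
- The next two terms have norm $w$ each.
- The Gaussian $\tau$ has variance $\gamma|p|^2/2\le2\alpha^2$, so $\mathbb E(e^\tau-1-\tau)^2\le\gamma^2|p|^4$.

Thus $X\le4w+Y$.

Next, $\bar p=-2\nabla\phi/\phi$ is a weighted average of $p$, so $|\bar p|\le2R$. We have
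$$|p|^2\chi=|\bar p|^2\phi+2\langle p+\bar p,\nabla\phi-\nabla\chi\rangle+\langle p,\bar p\rangle(\phi-\chi).$$
Lemma 1 and (4) give $Y\le12w+8\alpha X+4\alpha^2w$. Since $8\alpha<1$, we obtain $X,Y\lesssim w$.

Finally, let $\Gamma=\sqrt\gamma\|\nabla\chi-\nabla\sqrt\rho\|$. Write $\nabla\chi=(\nabla\chi-\nabla\phi)+\nabla\phi$ and integrate the second part by parts:
$$\gamma\big(\mathcal I(\pi)-\mathcal I(\rho)\big)=8\gamma\int\langle\nabla\chi,\nabla\chi-\nabla\sqrt\rho\rangle-4\Gamma^2\le8X\Gamma+8w\,\mathrm{He}(\rho,\pi)-4\Gamma^2.$$
We conclude using $8X\Gamma\le8X^2+2\Gamma^2$. ∎

### A.6 Proof of Lemma 6

Couple $z\sim\rho^k$ and $x^\star$ optimally, so that $y=y_\star^{k+1}$. Let
$$D_G=G(x^\star)-G(x)-\langle y,x^\star-x\rangle\ge0.$$
Since $\mathcal H(\mu^\star)+\mathbb EV(x^\star)=0$ and $G^*(y)=\langle x,y\rangle-G(x)$, we have $\mathscr L(\mu^\star,y)=-\mathbb ED_G$.

Expanding the square and using strong convexity,
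$$\begin{aligned}|S(x)-x^\star|^2&=|z-x^\star|^2-2\gamma\langle v,x-x^\star\rangle-\gamma^2\big(|y|^2-|\nabla F(x)|^2\big)\\&\le|z-x^\star|^2-2\gamma\big(V_\gamma(z)-V(x^\star)+D_G\big)-\gamma\lambda_F|x-x^\star|^2.\end{aligned}$$
Moreover, $\mathsf W_{k+1}\le\mathbb E|S(x)-x^\star|^2+\gamma^2\sigma_F^2$. Lemma 2 with $m=m^k$ and $\bar\mu=\mu^\star$ now gives
$$\mathsf W_{k+1}\le\mathsf W_k-2\gamma\big(\mathcal F_\gamma(\rho^k)+\mathbb ED_G\big)-\gamma\lambda_F\mathbb E|x-x^\star|^2+\gamma^2\sigma_F^2.$$
Since $S$ is nonexpansive, we also have
$$\mathsf W_{k+1}\le2\mathbb E|x-x^\star|^2+2\gamma^2\mathbb E|\nabla F(x^\star)|^2+\gamma^2\sigma_F^2.$$
Add $\gamma\lambda_F/2$ times this inequality to the previous one, and use $\lambda_F\mathbb E|\nabla F(x^\star)|^2\le C_F^2$. ∎

### A.7 Proof of Theorem 7

Let $U$ and $\pi$ be as in Lemma 4. By (4), $\omega_\pi(\gamma)\lesssim\eta$. Define, for almost every $z$,
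$$b=\nabla F_R(z),\qquad g=\nabla G_R(z),\qquad e=\gamma(|b|^2+|g|^2)\le2\alpha^2,$$
$$q=G^\gamma(z)-G_R(z),\qquad s=q+\tfrac\gamma2|g|^2,\qquad r=F(x)-F_R(z)+\gamma\langle b,y\rangle.$$
These functions grow at most quadratically, so they are $\rho$-integrable.

**Part I: a pointwise bound.** From $G(x)\ge G_R(z)-\gamma\langle g,y\rangle$ we get
$$s\ge\tfrac\gamma2|y-g|^2=\tfrac\gamma2|\nabla q|^2.\tag{8}$$
The function $F-F_R(z)-\langle b,\cdot-z\rangle$ is nonnegative, $L$-smooth and equal to $r$ at $x$. Hence
$$|\nabla F(x)-b|^2\le2Lr,\qquad F(z)-F_R(z)\le2r+L\gamma^2|y|^2.\tag{9}$$
Since $\gamma L\le1/4$, the first inequality implies $\frac\gamma2|\nabla F(x)|^2\le\frac\gamma2|b|^2+2\gamma^2L|b|^2+r/2$. Substituting in $V_\gamma=G^\gamma(z)+F(x)-\frac\gamma2|\nabla F(x)|^2$, we obtain
$$V_\gamma\ge U-\tfrac\gamma2|\nabla U|^2+s+\tfrac r2-\gamma\langle b,\nabla q\rangle-2\gamma L\,e.\tag{10}$$

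**Part II: integration.** Set
$$K=\mathrm{KL}(\rho|\pi),\quad h=\mathrm{He}(\rho,\pi),\quad\bar s=\int s\,d\rho,\quad\bar r=\int r\,d\rho,\quad\Gamma=\sqrt\gamma\|\nabla\sqrt\rho-\nabla\sqrt\pi\|.$$
By (E1), $|b|\le|\nabla F(z)|$. Hence $\gamma\||b|^2\|_\pi\lesssim\eta$ by (3) and Lemma 4. Since $g=\nabla U-b$, Theorem 5 and (3) give
$$\|e\|_\pi\lesssim\eta,\qquad\|e\|_\rho\le C\eta+2\alpha^2h.\tag{11}$$
We have $\mathcal I(\pi)=\int|\nabla U|^2d\pi$ and $\frac\gamma2|\nabla U|^2\le e$. Thus Theorem 5, (3) and (11) yield
$$\tfrac\gamma2\Big(\mathcal I(\rho)-\int|\nabla U|^2d\rho\Big)\ge\Gamma^2-2\alpha^2h^2-C\eta(\eta+h).\tag{12}$$

It remains to treat $\gamma\langle b,\nabla q\rangle$. On $\{q>1\}$ we have $s>1$, and (8) bounds this term by $\alpha\sqrt{2s}\le2\alpha s$. On the complement, we use $q_1=\min(q,1)$. This function is bounded and satisfies $-e\le q_1\le\sqrt s$. Since $q_1b\rho\in W^{1,1}$,
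$$\gamma\int\langle b,\nabla q_1\rangle d\rho=-\gamma\int q_1\sqrt\rho\,\big(\sqrt\rho\,\operatorname{div}b+2\langle b,\nabla\sqrt\rho\rangle\big).$$
By (E3), $\gamma|\operatorname{div}b|\le\gamma Ld\le\eta$. Moreover,
$$2\gamma\|\langle b,\nabla\sqrt\rho\rangle\|\le2\alpha\Gamma+\gamma\|\langle b,\nabla U\rangle\|_\pi\le2\alpha\Gamma+C\eta.$$
Therefore
$$\gamma\int\langle b,\nabla q\rangle d\rho\le2\alpha\bar s+\big(\sqrt{\bar s}+2\alpha^2h+C\eta\big)\big(2\alpha\Gamma+C\eta\big).\tag{13}$$

Now integrate (10). Use $\mathcal H(\rho)+\int U d\rho=K-\log\int e^{-U}$, Lemma 4 and (11)-(13). Since $\alpha=1/20$,
$$\mathcal F_\gamma(\rho)\ge K+\bar s+\tfrac{\bar r}2+\Gamma^2-\tfrac14\big(h^2+\bar s+\Gamma^2\big)-C\eta\big(\eta+h+\sqrt{\bar s}+\Gamma\big).$$
Using $h^2\le K$ and Young's inequality, we obtain, for $C_1$ large enough,
$$K+\bar s+\bar r+\eta^2\le2\mathcal M.\tag{14}$$

**Part III: the three claims.** Claim (a) follows from (14) and Lemma 4.

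By (8), $\gamma|y|^2\le4s+2e$. Hence (9), (11) and (14) give
$$\mathcal H(\rho)+\int(F+G_R)\,d\rho\le K+2\bar r+\gamma L\big(4\bar s+2\|e\|_\rho\big)\lesssim\mathcal M.\tag{15}$$
If $G$ is $R$-Lipschitz, then $G_R=G$ and this is (b).

For (c), the quantity $\langle z,y^\star\rangle-G^*(y^\star)$ is at most $G_R(z)$ when $|y^\star|\le R$. In all cases it is at most
$$G^\gamma(z)+\tfrac\gamma2|y^\star|^2\le G_R(z)+s+\tfrac\gamma2|y^\star|^2.$$
With (15), this gives $\mathscr L(\rho,y^\star)\lesssim\mathcal M+\gamma\Lambda$. Finally, (8), a maximal coupling and (E1) give respectively
$$\gamma W^2(\nabla G^\gamma\#\rho,g\#\rho)\le2\bar s,\quad\gamma W^2(g\#\rho,g\#\mu^\star)\le2\int e\,|\rho-\mu^\star|,\quad W^2(g\#\mu^\star,\nu^\star)\le4\Lambda.$$
The middle integral is at most $C\mathcal M$ by (3), (11), (14) and Lemma 4. The triangle inequality concludes the proof. ∎

### A.8 Proof of Theorem 8

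Apply Theorem 7 to $\rho^k$ and insert the result in Lemma 6. This gives (5) in the three cases. Multiplying the inequality of index $j$ by $\theta^j$ and summing over $j<k$ gives (6). ∎

### A.9 Proof of Theorem 9

One transition of the chain reads $z'=S(x)+\sqrt{2\gamma}Z$.

**Part I: invariant law and upper bound.** Let $x_0$ minimize $V$, and set $y_0=-\nabla F(x_0)$ and $z_0=S(x_0)$. Then
$$|S(x)-z_0|^2=|z-z_0|^2-2\gamma\langle v,x-x_0\rangle+\gamma^2|\nabla F(x)-\nabla F(x_0)|^2-\gamma^2|y-y_0|^2.$$
By cocoercivity of $\nabla F$ and monotonicity of $\partial G$, the third term is at most $\gamma\langle v,x-x_0\rangle$. Moreover, $\langle v,x-x_0\rangle\ge V(x)-V(x_0)$, and $V$ grows at least linearly. Hence, with positive constants $a_i$ depending on the problem,
$$|S(x)-z_0|^2\le|z-z_0|^2-a_1|z-z_0|+a_2,$$
$$\mathbb E\big[|z'-z_0|^4\,\big|\,z\big]\le|z-z_0|^4-a_3|z-z_0|^3+a_4.$$
The transition density is positive and continuous. The drift criterion [13, Chapter 14] gives a unique invariant law $\rho=\rho_\gamma$, with finite third moment.

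At stationarity $\mathsf W_{k+1}=\mathsf W_k$, so (5) gives the upper bound when $\eta\le c_0$. When $\eta>c_0$ it is trivial.

**Part II: setup for the lower bound.** From now on $z\sim\rho$. Let $h=\mathrm{He}(\rho,\mu^\star)$ and $D=\gamma\|\Delta\sqrt\rho\|$. We must show that $\omega(\gamma)\lesssim dh+d^2\gamma C_F$. Since $\omega\le1$, we may assume $\gamma Ld\le1/50$.

Apply Lemma 2 with $\bar\mu=\rho$ and with $m$ the law of $z-\gamma v$. Since $W^2(m,\rho)\le\gamma^2\mathbb E|v|^2$,
$$D^2\lesssim d\,\gamma\big(\mathbb E|v|^2-\mathcal I(\rho)\big).\tag{16}$$

We estimate the right side at the finer scale $\gamma'=\gamma/N$, where $N=N_0d$ and $N_0\ge1$ is a large universal constant. Until $N_0$ is chosen in Part VI, the implicit constants do not depend on it. By (4),
$$\omega(\gamma)\le h+D,\qquad\omega':=\omega(\gamma')\le h+D/N.\tag{17}$$
Since $D\lesssim d$, we have $D/N\le c_0/2$ for large $N_0$. If $\omega'>c_0$, then $h\ge c_0/2$ and we are done. Assume therefore that $\omega'\le c_0$.

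Set $R'=\alpha/\sqrt{\gamma'}$, $U=V_{R'}$ and $\pi\propto e^{-U}$. Apply Lemma 4 to the pair $(0,V)$, and then Theorem 5, both with step $\gamma'$. Writing $\kappa=h+\omega'+N\gamma C_F$, we obtain
$$\mathrm{He}(\pi,\mu^\star)+\gamma'\big\||\nabla U|^2\big\|_\pi\lesssim\kappa,\qquad\gamma'\big(\mathcal I(\pi)-\mathcal I(\rho)\big)\lesssim\kappa^2.\tag{18}$$

**Part III: a change of variables.** The map $S$ is a bi-Lipschitz bijection. Let $\tilde\rho$ be the law of $\zeta=S^{-1}(z)$. We claim that $\mathrm{He}(\tilde\rho,\pi)\lesssim\kappa$.

The operator $\mathcal U\phi=(\phi\circ S)\sqrt{\det\nabla S}$ is an isometry of $L^2$, and $\sqrt{\tilde\rho}=\mathcal U\sqrt\rho$. With $\phi=P_{\gamma'}\psi$,
$$\mathrm{He}(\tilde\rho,\mu^\star)\le h+2\omega'+\|\mathcal U\phi-\phi\|.$$
For $t\in[0,1]$, the map $S_t=I-t\gamma\nabla F$ satisfies $1-\gamma Ld\le\det\nabla S_t\le1$ and $|\nabla F|\le2|\nabla F\circ S_t|$. Integrating the derivative of $\phi\circ S_t$ in $t$ gives
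$$\|\mathcal U\phi-\phi\|\lesssim\gamma Ld+\gamma\big\||\nabla F||\nabla\phi|\big\|.$$
Since $\phi^2\le P_{\gamma'}\mu^\star$, we have $\||\nabla F|^2\phi\|\lesssim C_F$. By Cauchy-Schwarz, Lemma 1 and (4),
$$\gamma^2\big\||\nabla F||\nabla\phi|\big\|^2\le\gamma^2\big\||\nabla F|^2\phi\big\|\,\big\||\nabla\phi|^2/\phi\big\|\lesssim N\gamma C_F\,\omega'\le\kappa^2.$$
Together with (18), this proves the claim.

**Part IV: moderate values of $v$.** Almost surely,
$$\min(|v|,R')\le|\nabla U(\zeta)|.\tag{19}$$
Indeed, suppose that $p=\nabla U(\zeta)$ satisfies $|p|<R'$. By (E2), $p\in\partial V(\zeta)$, so that $\zeta=\operatorname{prox}_{\gamma G}(z+\gamma p)$. Hence
$$\gamma|v|=|S(\zeta)-S(x)|\le|\zeta-x|\le\gamma|p|.$$

By (3), (18) and Part III, $\gamma'\||\nabla U|^2\|_{\tilde\rho}\lesssim\kappa$. Using (3), (18), (19) and Markov's inequality, we get
$$\gamma\,\mathbb E\min(|v|,R')^2\le\gamma\mathcal I(\rho)+CN\kappa^2,\qquad\beta:=\mathbb P(|v|>R'/2)\lesssim\kappa^2.\tag{20}$$

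**Part V: large values of $v$.** Let $x',v'$ correspond to the next state $z'$. Let $p_0$ be the subgradient of $U$ at $x$ with minimal norm, and set $\Psi=V-U\ge0$. The variable $\Psi(x)$ is integrable, since it grows at most quadratically in $z$. Convexity gives
$$\Psi(x')\le\Psi(x)+\langle v'-p_0,x'-x\rangle.$$
By (E1), $\Psi(x')=0$ when $|v'|\le R'$. Define
$$\vartheta=\min\big(1,(2|v'|/R'-1)_+\big),\qquad\Xi=\vartheta\,(v'-p_0),\qquad Y=\gamma\,\mathbb E\big[\vartheta|v'|^2\big].$$
Then $\Psi(x')=\vartheta\Psi(x')\le\Psi(x)+\langle\Xi,x'-x\rangle$. By stationarity, $\mathbb E\langle\Xi,x'-x\rangle\ge0$.

We have $x'-x=-\gamma v'+\sqrt{2\gamma}Z+\epsilon$, where $\epsilon=\gamma(\nabla F(x')-\nabla F(x))$. We estimate the three contributions.

- Since $|p_0|\le R'$, we have $\gamma\,\mathbb E\langle\Xi,v'\rangle\ge Y/2-\gamma R'^2\beta/2$.
- The map $z'\mapsto v'$ is $2/\gamma$-Lipschitz. Given $x$, the field $\Xi$ is therefore a $10/\gamma$-Lipschitz function of $z'$, which vanishes when $|v'|\le R'/2$. Gaussian integration by parts gives $\mathbb E\langle\Xi,\sqrt{2\gamma}Z\rangle=2\gamma\,\mathbb E\operatorname{div}\Xi\le20d\beta$.
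- We have $|\Xi|\le3\vartheta|v'|$ and $|\epsilon|\le2\gamma L(\gamma|v'|+\sqrt{2\gamma}|Z|)$. Hence $\mathbb E\langle\Xi,\epsilon\rangle\le6\gamma L(Y+\sqrt{2dY})$.

Since $\gamma L\le1/50$ and $\gamma R'^2=\alpha^2N$, it follows that
$$Y\lesssim N\beta+\gamma^2L^2d\lesssim N\kappa^2.\tag{21}$$

**Part VI: conclusion.** We have $\gamma\mathbb E|v|^2\le\gamma\mathbb E\min(|v|,R')^2+Y$. Thus (16), (20) and (21) give $D\lesssim\sqrt{dN}\,\kappa$. By (17),
$$D\le C\sqrt{dN}\,(h+N\gamma C_F)+CN_0^{-1/2}D.$$
Choose $N_0$ so that the last term is at most $D/2$. Since $D$ is finite, we obtain $\omega(\gamma)\le h+D\lesssim dh+d^2\gamma C_F$. ∎

### A.10 Proof of Corollary 11

Assumption 3 holds because $G$ is Lipschitz. Integration by parts gives
$$\int|\nabla F|^2\langle\nabla F,\nabla V\rangle d\mu^\star=\int\operatorname{div}\big(|\nabla F|^2\nabla F\big)d\mu^\star\le L(d+2)\int|\nabla F|^2d\mu^\star.$$
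Let $A$ be the $L^4(\mu^\star)$ norm of $\nabla F$. Since $|\nabla V-\nabla F|\le M$, we get $A^4\le L(d+2)A^2+MA^3$. Hence $C_F\lesssim C_M$, and Lemma 3 with $p=3$ gives $\omega(\gamma)^2\lesssim(\gamma C_M)^{3/2}$.

If $\gamma C_M$ is small enough, then $\eta\le c_0$, $M\le R$ and $\Lambda=0$. Theorem 8 gives the result. ∎
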